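\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calK}{\mathscr{K}}
\newcommand{\calL}{\mathscr{L}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\Dhat}{\widehat{D}}
\newcommand{\Pihat}{\widehat{\Pi}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\fl}[1]{\|#1\|_{\mathrm{flat}}}

\begin{document}

\title{The Limits of Laplacian Eigenmaps from Sparse Measurements with Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levin and Lyzinski showed that the Laplacian eigenmaps embedding of $n$ objects can be recovered from a random fraction $p$ of the similarities, measured with independent unbiased errors. They left dependent errors open. Their argument rests on fourth moments and needs about $n^{3/2}$ measurements. We determine how far their bound can be improved when the errors are only $k$-wise independent given the sampled pairs. For $k=4$, regularization $p$ and eigengap $\delta$, the minimax mean squared error has order $\min\{1,1/(\delta^2np^{3/2})\}$. This is smaller than their bound by a factor $\sqrt p/\log n$, and it puts the threshold at $n^{4/3}$ measurements. For every even $k\ge4$ we find the smallest recoverable eigengap up to logarithmic factors. For gaps that are not polynomially small, the threshold is $n^{1+1/(k-1)+o(1)}$ measurements, polynomially fewer than the $n^{1+2/k}$ required by the trace method. Laplacian eigenmaps itself attains the upper bounds, and the lower bounds hold for all estimators, already on two clusters.
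\end{abstract}

\section{Introduction and Motivation}

\IEEEPARstart{S}{pectral} embeddings are computed from a table of pairwise similarities, and filling in that table is often the costly step. One can save work by evaluating only a random sample of the entries, and by evaluating them only approximately. Levin and Lyzinski~\cite{LL} proved that Laplacian eigenmaps~\cite{BN} tolerates both economies if the errors are unbiased and independent. Similarities that are approximated in one batch, or from one short random seed, need not have independent errors, and \cite[Sec.~V-B]{LL} leaves this case open.

We find the cost of such dependence when any $k$ errors are independent. It is lower than the usual moment calculation suggests, because the randomness of the sample limits how the errors can conspire.

\subsection{Problem Description}
With $n$ objects, sampling fraction $p$, regularization $r$ and eigengap $\delta$, the main theorem of~\cite{LL} bounds the squared embedding error by $C\log n/(\delta^2nr^2)$ with high probability. We take $r=p$ throughout, so that the regularization is on the scale of the data and the target embedding does not move with $p$. The bound is then
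\begin{equation}\label{eq:LL}
\frac{C\log n}{\delta^2np^2},
\end{equation}
which is informative only beyond $n^{3/2}$ measurements.

For mutually independent errors, far fewer measurements are known to suffice~\cite{LLV}. However, the central quantity in the proof of~\eqref{eq:LL} is a polynomial of degree four in the measurements, so its mean involves only four of them at a time. The known spectral bounds under 4-wise independence also stop at $n^{3/2}$ measurements~\cite{AN,DMVZ}. We ask whether this is the true limit under 4-wise independence, and what each further degree of independence buys.

\subsection{Our Model}
The kernel matrix $\calK\in[0,1]^{n\times n}$ is fixed and symmetric, with zero diagonal. As in~\cite{LL}, each pair $e=\{i,j\}$ is sampled independently with probability $p$. We write $\Omega$ for the graph of sampled pairs and for its adjacency matrix. We observe $\Omega$ and the symmetric matrix
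\begin{equation}\label{eq:model}
Y_e=\begin{cases}K_e&\text{if }e\in\Omega,\\0&\text{otherwise,}\end{cases}
\qquad K_e\in[0,1],\qquad \E[K_e\mid\Omega]=\calK_e .
\end{equation}
We say that the errors are \emph{$k$-wise independent} if, conditionally on $\Omega$, any $k$ of the variables $(K_e)_{e\in\Omega}$ are independent. Their joint law is otherwise arbitrary. It may depend on $\Omega$, as it does when a randomized routine receives the whole list of sampled pairs. The model of~\cite{LL} is a special case for every $k$.

\subsection{Laplacian Eigenmaps}
For a nonnegative symmetric matrix $B$ with diagonal matrix of row sums $D$, let $\calL(B)=D^{-1/2}BD^{-1/2}$. With $J$ the all-ones matrix, set
$$L=\calL(p\calK+pJ),\qquad \Lhat=\calL(Y+pJ).$$
Order the eigenvalues of $L$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and let $\Pi$ project onto the first $m$ eigenvectors. These are the trivial eigenvector and an $(m-1)$-dimensional embedding. Laplacian eigenmaps returns the corresponding projection $\Pihat$ for $\Lhat$.

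An \emph{estimator} is any rank-$m$ orthogonal projection $\widetilde\Pi$ computed, possibly at random, from $(\Omega,Y)$. Its loss is
$$\ell(\widetilde\Pi)=\tfrac12\|\widetilde\Pi-\Pi\|_F^2=m-\tr(\widetilde\Pi\Pi).$$
The squared Procrustes error used in~\cite{LL} lies between $\ell$ and $2\ell$. We write $\delta$ for an eigengap of $L^2$, which is the gap used in the proof of~\eqref{eq:LL}, and $\gamma$ for a gap between absolute eigenvalues of $L$.

\subsection{Notation}
Put $d=np$. We always assume that $d\ge\log n$ and that $n$ is large in terms of $k$. Positive constants $c,C$ depend only on $k$ and may change between occurrences. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the Schatten $q$-norm and $\circ$ for the entrywise product. For a set of pairs $H$, let $X^H=\prod_{e\in H}X_e$. For a sign vector $\sigma$ and $e=\{i,j\}$, let $\sigma_e=\sigma_i\sigma_j$.

\subsection{Roadmap}
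Earlier work is reviewed in Section~\ref{sec:related}. Section~\ref{sec:main} states the results and derives the upper bounds, and Section~\ref{sec:examples} constructs the examples behind the lower bounds. Section~\ref{sec:discussion} describes what remains open. The two main tools are proved in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Embeddings from Sampled Similarities}
The analysis of the squared Laplacian in~\cite{LL} goes back to Rohe, Chatterjee and Yu~\cite{RCY}. Spectral approximation under a budget of exact similarity queries is studied in~\cite{FSU}. For graphs with mutually independent edges, Le, Levina and Vershynin~\cite{LLV} obtain $\|\Lhat-L\|=O(d^{-1/2})$. Our lower bounds show that no fixed degree of independence gives this rate.

\subsection{Limited Independence}
The standard tool under $k$-wise independence, for even $k$, is the trace method. For the error matrix $A=Y-\Omega\circ\calK$ it gives
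\begin{equation}\label{eq:trace}
\E\|A\|^k\le\E\tr A^k\le C\,n\,d^{k/2}.
\end{equation}
Alon and Nussboim~\cite{AN} use it to show that 4-wise independent random graphs are pseudorandom when $p\gg n^{-1/2}$. Doron, Murtagh, Vadhan and Zuckerman~\cite{DMVZ} use it to obtain spectral sparsifiers with about $n^{1+2/k}$ edges. In both papers the sampling itself is only $k$-wise independent. We know of no earlier bound that improves on~\eqref{eq:trace} in model~\eqref{eq:model}.

The same papers contain the closest earlier examples. For a uniform sign vector $\sigma$, the signs $\sigma_e$ are independent on every forest, and hence $k$-wise independent on a graph of girth above $k$. We use these signs as decoys. Our sampling graphs have many short cycles, and the main work is to cancel the correlation on every one of them.

\subsection{Counting and Concentration in Random Graphs}
The density $d=n^{1/(k-1)}$ is where the counting lemma for $k$-cycles in subgraphs of a random graph begins to hold~\cite{CG,CGSS}. That lemma has error $\varepsilon d^k$ for a fixed $\varepsilon>0$. It suggested Theorem~\ref{thm:cycles} below, which has the error term $\sqrt{nd}\,d^{k/2}$ needed for small eigengaps.

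Our proof of that theorem combines color coding~\cite{AYZ} with repeated use of the contraction principle~\cite{LT}. Applying contraction to a nuclear norm ball is familiar from matrix completion~\cite{SS}. We also use the following bound~\cite[Cor.~3.12, Rem.~3.13]{BvH}. If $X$ is symmetric with independent centered entries, bounded by $1$ and of variance at most $p$, then $\Pr[\|X\|>C\sqrt d+t]\le ne^{-ct^2}$. As $d\ge\log n$, this gives
\begin{equation}\label{eq:bvh}
(\E\|X\|^q)^{1/q}\le C\sqrt d\qquad(1\le q\le\log n).
\end{equation}

\section{Main Results}\label{sec:main}

Our first theorem shows that, under 4-wise independence, \eqref{eq:LL} can be improved by exactly the factor $\sqrt p/\log n$.

\begin{theorem}\label{thm:four}
\begin{enumerate}
\item[(a)] If the errors are 4-wise independent and $\lambda_m^2-\lambda_{m+1}^2\ge\delta>0$, then
$$\E\,\ell(\Pihat)\le\frac{C}{\delta^2np^{3/2}}.$$
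\item[(b)] Let $m=2$, $n^2p^3\ge\log^2n$ and $0<\delta\le1/576$. For every estimator there are a kernel matrix with $\lambda_2^2-\lambda_3^2\ge\delta$ and 4-wise independent errors such that
$$\E\,\ell(\widetilde\Pi)\ge c\min\Big\{1,\frac{1}{\delta^2np^{3/2}}\Big\}.$$
\end{enumerate}
\end{theorem}

The second theorem locates the recovery threshold for every higher degree of independence.

\begin{theorem}\label{thm:all}
Let $k\ge4$ be even, and define
$$\gamma_*^2=\frac{(n^2p)^{1/k}}{np}.$$
\begin{enumerate}
\item[(a)] If the errors are $k$-wise independent, then $\E\|\Lhat-L\|^2\le C\gamma_*^2$. If also $|\lambda_m|-|\lambda_{m+1}|\ge\gamma>0$, then $\E\,\ell(\Pihat)\le Cm\gamma_*^2/\gamma^2$.
\item[(b)] Let $m=2$ and $\gamma^2\le\min\{1,\gamma_*^2\}/\log^{k+3}n$. For every estimator there are a kernel matrix with $|\lambda_2|-|\lambda_3|\ge\gamma$ and $(k+1)$-wise independent errors such that $\E\,\ell(\widetilde\Pi)\ge1-o(1)$.
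\end{enumerate}
\end{theorem}

\begin{remark}
A loss of $1$ is what one incurs by knowing the trivial eigenvector and guessing the next one at random. Solving $\gamma=\gamma_*$ shows that, up to logarithms, the number of measurements needed per object is
$$\big(n\gamma^{-2k}\big)^{1/(k-1)}.$$
The trace bound~\eqref{eq:trace} requires $n^{2/k}\gamma^{-2}$. The two agree only when a constant fraction of all pairs is measured. Passing from an even $k$ to $k+1$ gains at most logarithmic factors.
\end{remark}

The upper bounds rest on an inequality that holds simultaneously for all bounded weightings of the sampling graph. Let $\mathcal A(\Omega)$ be the set of symmetric $A$ with $|A_{ij}|\le\Omega_{ij}$, and let
$$\cyc(A)=\sum_{i_1,\dots,i_k\ \mathrm{distinct}}A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ki_1}.$$
Given $\Lambda>0$, split the spectral decomposition of $A$ as $A=P+R$, where $P$ keeps the eigenvalues of absolute value greater than $\Lambda\sqrt d$.

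\begin{theorem}\label{thm:cycles}
For each even $k\ge4$ there are a constant $\Lambda$ and a function $\Xi(\Omega)\ge0$ with $\E\,\Xi\le C\sqrt{nd}\,d^{k/2}$ such that
$$\|P\|_k^k\le4\cyc(A)+\Xi(\Omega)\qquad\text{for all }A\in\mathcal A(\Omega).$$
Moreover, with probability at least $1-n^{-k}$, we have $\|P\|_F\le2d$ for all $A\in\mathcal A(\Omega)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cycles}.
\end{IEEEproof}

If the errors are $k$-wise independent, then $A=Y-\Omega\circ\calK$ lies in $\mathcal A(\Omega)$ and $\E\cyc(A)=0$. Therefore
\begin{equation}\label{eq:outliers}
\E\|P\|_k^k\le C\sqrt{nd}\,d^{k/2}.
\end{equation}
For the outlying eigenvalues, the dimension $n$ in~\eqref{eq:trace} is thus replaced by the square root of the number of measurements. Informally, an outlier makes many cycles positive, and $k$-wise independence forces the rest of the matrix to cancel them on average. With only $nd$ weights to choose and $d^k$ randomly placed cycles, it can cancel only about $\sqrt{nd\cdot d^k}$.

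\begin{remark}
Expansion of $\Omega$ is not enough for~\eqref{eq:outliers}. The incidence graph of a projective plane is an optimal bipartite expander with girth $6$ and degree of order $n^{1/2}$. On it the signs $\sigma_e$ are 5-wise independent and form a matrix of norm of order $n^{1/2}$. On a random graph of that density, \eqref{eq:outliers} with $k=4$ gives $\E\|A\|=O(n^{7/16})$.
\end{remark}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:four}(a) and~\ref{thm:all}(a)]
Let $B=p\calK+pJ$ and $F=\Omega\circ\calK-p\calK$, so that $Y+pJ=B+F+P+R$. Let $D$ and $\Dhat$ be the degree matrices of $B$ and $Y+pJ$. Their diagonal entries are at least $d$. Write $\Lhat=L'+N_0+N_1$, where
$$L'=\Dhat^{-1/2}B\Dhat^{-1/2},\qquad N_0=\Dhat^{-1/2}(F+R)\Dhat^{-1/2},\qquad N_1=\Dhat^{-1/2}P\Dhat^{-1/2},$$
and put $V=(\Dhat^{-1}-D^{-1})B$.

The entries of $L$, $L'$, $D^{-1}B$ and $V$ are at most $2/n$ in absolute value, so these matrices have Frobenius norm at most $2$. The $Y_e$ are uncorrelated, so $u_i=|\Dhat_{ii}-D_{ii}|/d$ satisfies $\E u_i^2\le1/d$. We have $|L'_{ij}-L_{ij}|\le(u_i+u_j)/n$ and $|V_{ij}|\le2u_i/n$. Together with~\eqref{eq:bvh} for $F$, this gives
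\begin{equation}\label{eq:small}
\E\|L'-L\|_F^2\le C/d,\qquad \E\|V\|_F^4\le4\,\E\|V\|_F^2\le C/d,\qquad \E\|N_0\|^4\le C/d^2 .
\end{equation}

By~\eqref{eq:outliers}, $\E\|N_1\|^2\le\E\|P\|^2/d^2\le C\gamma_*^2$. Hence $\E\|\Lhat-L\|^2\le C\gamma_*^2$. If $\|\Lhat-L\|<\gamma/2$, the first $m$ eigenvalues of $L$ are at distance at least $\gamma/2$ from the last $n-m$ eigenvalues of $\Lhat$. The Davis--Kahan theorem~\cite{DK} then gives $\ell(\Pihat)\le4m\|\Lhat-L\|^2/\gamma^2$. Otherwise the same inequality follows from $\ell\le m$. This proves Theorem~\ref{thm:all}(a).

Now let $k=4$ and $\Delta=\Lhat^2-L^2-N_0^2$. Expanding the square gives
$$\|\Delta\|_F\le4\|L'-L\|_F+2\|N_0\|\,(2+\|N_1\|_F)+2\|N_1L'\|_F+\|P\|_4^2/d^2 .$$
We have $\|N_1\|_F\le\|P\|_F/d\le n$, so the last part of Theorem~\ref{thm:cycles} gives $\E\|N_1\|_F^4\le C$. Since $P^2\preceq A^2$,
$$\|N_1L'\|_F\le d^{-1}\|P\Dhat^{-1}B\|_F\le d^{-1}\|AD^{-1}B\|_F+d^{-2}\|P\|^2+\|V\|_F^2 .$$
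The matrix $\E A^2$ is diagonal with entries at most $d$, so $\E\|AD^{-1}B\|_F^2\le4d$. With~\eqref{eq:outliers} and~\eqref{eq:small} we obtain
$$\E\|\Delta\|_F^2+\E\|N_0\|^2\le C\Big(\frac1d+\frac{\sqrt{nd}}{d^2}\Big)\le\frac{C}{np^{3/2}} .$$

We finish with the variational argument of~\cite{VL}. Write $\ell=\ell(\Pihat)$. In an eigenbasis of $L$ one sees that $\langle L^2,\Pi-\Pihat\rangle\ge\lambda_m^2\ell-\lambda_{m+1}^2\ell\ge\delta\ell$. Also $\langle\Lhat^2,\Pihat-\Pi\rangle\ge0$. Adding these,
$$\delta\ell\le\langle N_0^2+\Delta,\Pihat-\Pi\rangle\le m\|N_0\|^2+\sqrt{2\ell}\,\|\Delta\|_F .$$
Since $m\delta\le\|L\|_F^2\le4$, it follows that $\ell\le(8\|N_0\|^2+2\|\Delta\|_F^2)/\delta^2$. Taking expectations proves Theorem~\ref{thm:four}(a).
\end{IEEEproof}

For the lower bounds we need noise with prescribed correlations. A \emph{flattening} of a tensor $T$ is a matrix obtained by dividing its index positions into two nonempty groups. Let $\fl{T}$ be the largest operator norm of a flattening. The point of the next theorem is that $\varepsilon_s$ does not depend on the dimension.

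\begin{theorem}\label{thm:cumulants}
For every $s\ge3$ there is $\varepsilon_s>0$ with the following property. Let $T_j\in(\R^N)^{\otimes j}$, $3\le j\le s$, be symmetric tensors with $\fl{T_j}\le\varepsilon_s$. Then there is a centered random vector $W\in\R^N$ with identity covariance whose $j$th cumulant tensor is $T_j$ for $3\le j\le s$. Each coordinate of $W$ is a polynomial of degree at most $s-1$ in independent standard Gaussians.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cumulants}.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

Both lower bounds use data with two clusters. The errors contain decoy clusterings that look exactly like the true one, together with further noise that cancels the correlations created by the decoys.

\subsection{Kernel Matrices}
For $\sigma\in\{\pm1\}^n$ and $0<\theta\le1$, let $\calK^\sigma_e=(1+\theta\sigma_e)/2$, and let $\Pi^\sigma$ be the target projection for $m=2$. Call $\sigma$ \emph{balanced} if $|\sum_i\sigma_i|\le n^{2/3}$.

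\begin{lemma}\label{lem:decoy}
Suppose $\theta n\to\infty$. For balanced $\sigma$ we have $|\lambda_2|=(1+o(1))\theta/3$ and $|\lambda_3|=o(\theta)$. Further, fix $h\ge1$ and let $\sigma^0,\dots,\sigma^h$ be independent uniform sign vectors. If the conditional law of the data is symmetric in these vectors, then every estimator satisfies
$$\E\big[(2-\tr(\widetilde\Pi\Pi^{\sigma^0}))\,\mathbf 1\{\sigma^0\text{ balanced}\}\big]\ge\frac h{h+1}-o(1).$$
\end{lemma}
\begin{IEEEproof}
We have $\calK^\sigma+J=\frac32(J+\frac\theta3\sigma\sigma^\top)-\frac{1+\theta}2I$. For balanced $\sigma$ its row sums are $\frac32n(1+o(\theta))$. So $L=(J+\frac\theta3\sigma\sigma^\top)/n+o(\theta)$ in operator norm. This gives the eigenvalues, and the Davis--Kahan theorem gives $\Pi^\sigma=(J+\sigma\sigma^\top)/n+o(1)$.

Consider the event that all $\sigma^l$ are balanced and have pairwise inner products at most $n^{2/3}$ in absolute value. It is symmetric and has probability $1-o(1)$. After restricting the expectation to this event, symmetry lets us replace $\Pi^{\sigma^0}$ by the average of the $\Pi^{\sigma^l}$. The two largest eigenvalues of this average sum to $1+1/(h+1)+o(1)$, which bounds its inner product with any rank-two projection.
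\end{IEEEproof}

Our measurements will be binary, $K_e=(1+\xi_e)/2$ with $\xi_e=\pm1$. Put
$$\chi_H=\prod_{e\in H}(\xi_e-\theta\sigma^0_e).$$
These products span the functions of the signs involved. So the errors are unbiased and $s$-wise independent for $\calK^{\sigma^0}$ if and only if
\begin{equation}\label{eq:criterion}
\E[\chi_H\mid\Omega,\sigma^0]=0\qquad\text{for all }H\subseteq\Omega\text{ with }1\le|H|\le s .
\end{equation}

\subsection{The Sampling Graph}
Let $\pi_l$ be the largest number of paths of length $l$ in $\Omega$ between two distinct vertices, and put $\varphi(u)=\max\{pd^u,\log^un\}$. Since $p\le1$ and $d\ge\log n$, the function $\varphi$ is increasing and $\varphi(u)\varphi(u')\le\varphi(u+u')$.

\begin{lemma}\label{lem:paths}
With probability $1-o(1)$, $\pi_{u+1}\le C\varphi(u)$ for all $0\le u\le k$.
\end{lemma}
\begin{IEEEproof}
Fix distinct vertices $a,b$ and $u\ge1$, and condition on $\Omega$ with $b$ deleted. Let $w_z$ count the paths of length $u$ from $a$ to $z$ in that graph. There are $\sum_z\Omega_{zb}w_z$ paths of length $u+1$ from $a$ to $b$. By Chernoff's bound, this number exceeds $2p\sum_zw_z+3\max_zw_z\log n$ with probability at most $n^{-3}$. All degrees are at most $Cd$ with probability $1-o(1)$. A union bound therefore gives $\pi_{u+1}\le2p(Cd)^u+3\pi_u\log n$ for all $1\le u\le k$. The claim follows by induction from $\pi_1\le1$.
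\end{IEEEproof}

Call $\Omega$ \emph{good} if it satisfies this conclusion. When $\Omega$ is not good, we let the measurements be mutually independent. In the next two subsections we fix a good $\Omega$ and condition on it.

\subsection{Four-wise Independent Errors}
We first make every 4-cycle negative on average, by exactly the same amount. Assigning some variables at random and letting the others respond to them is an idea from algorithms for constraint satisfaction problems of bounded degree~\cite{Barak}.

\begin{lemma}\label{lem:negative}
Suppose $\mu=n^2p^3\ge\log^2n$. There are an absolute constant $c>0$ and a random $W\in[-1,1]^\Omega$ such that $\E W^Q=-w$ for every 4-cycle $Q$ of $\Omega$, where $w=c/\sqrt\mu$.
\end{lemma}
\begin{IEEEproof}
Goodness gives $\pi_3\le C\mu$ and $\pi_2\le C\sqrt\mu$. Let $\bar\alpha=\varepsilon/\sqrt\mu$ for a small constant $\varepsilon$, and give each 4-cycle $Q$ a parameter $\alpha_Q\in[-\bar\alpha,0]$. Color the vertices independently and uniformly with $1,2,3,4$.

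On edges with colors $\{1,2\}$ or $\{3,4\}$, let $W_e=x_e$ be independent uniform signs. On edges with colors $\{2,3\}$, let $W_e=\sin g_e$ with independent standard Gaussians $g_e$. On an edge $ab$ with colors $1,4$, let
$$W_{ab}=\sin S_{ab},\qquad S_{ab}=\sum_{Q=ayzb}\alpha_Q\,x_{ay}\,g_{yz}\,x_{zb},$$
where the sum is over the 4-cycles in which $y$ and $z$ have colors $2$ and $3$. Set $W_e=0$ on all other edges. Given the colors and $x$, the $S_{ab}$ are jointly Gaussian and centered. Their variances $v_{ab}\le\pi_3\bar\alpha^2\le1$ do not depend on $x$.

Fix $Q$ and the colors. Then $\E W^Q=0$ unless consecutive vertices of $Q$ have cyclically adjacent colors and some edge has colors $\{1,4\}$. Three cases remain.

\emph{Case 1: $Q=ayzb$ has colors $1,2,3,4$.} Some labeling of $Q$ is of this form with probability $8/4^4=1/32$. Given $x$, the covariance of $g_{yz}$ and $S_{ab}$ is $\alpha_Qx_{ay}x_{zb}$. The identity $2\sin g\sin S=\cos(g-S)-\cos(g+S)$ gives
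$$\E W^Q=e^{-(1+v_{ab})/2}\sinh\alpha_Q .$$

\emph{Case 2: $Q=baya'$ has colors $4,1,2,1$.} The coloring $1,4,3,4$ is symmetric. Here $W^Q=x_{ay}x_{a'y}\sin S_{ab}\sin S_{a'b}$. Let $S^-$ denote a sum $S$ with the terms through $y$ removed. The sign $x_{ay}$ occurs in neither $S_{ab}^-$ nor $S_{a'b}$, and likewise with $a$ and $a'$ exchanged. So replacing each $\sin S$ by $\sin S-\sin S^-$ leaves the mean unchanged. Each $S-S^-$ has at most $\pi_2$ terms, and Cauchy--Schwarz gives $|\E W^Q|\le\pi_2\bar\alpha^2\le C\varepsilon\bar\alpha$.

\emph{Case 3: $Q=aba'b'$ has colors $1,4,1,4$.} Let $S_1,\dots,S_4$ be the four sums, with covariances $c_{ij}$ given $x$. Then
$$\E[W^Q\mid x]=\frac1{16}\,e^{-\sum_ic_{ii}/2}\sum_{t\in\{\pm1\}^4}t_1t_2t_3t_4\exp\Big(-\sum_{i<j}t_it_jc_{ij}\Big).$$
The constant and linear terms of the last exponential cancel in the sum over $t$. So the absolute value is at most $C\sum_{i<j}c_{ij}^2$. The covariance of $S_{ab}$ and $S_{a'b}$ is a combination of at most $\pi_2$ orthogonal signs $x_{ay}x_{a'y}$, with coefficients at most $\pi_2\bar\alpha^2$. The covariance of $S_{ab}$ and $S_{a'b'}$ is a combination of at most $\pi_2^2$ orthogonal signs, with coefficients at most $\bar\alpha^2$. The other pairs are symmetric. Thus $|\E W^Q|\le C\pi_2^3\bar\alpha^4\le C\varepsilon\bar\alpha$.

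Now average over the colors. The function $\alpha\mapsto\E W^Q$ is continuous. It is at least $-C\varepsilon\bar\alpha$ when $\alpha_Q=0$, and at most $-\bar\alpha/(32e)+C\varepsilon\bar\alpha$ when $\alpha_Q=-\bar\alpha$. For small $\varepsilon$, the value $-w=-\bar\alpha/200$ lies between these bounds. By the Poincar\'e--Miranda theorem, one choice of $\alpha$ gives $\E W^Q=-w$ for all $Q$ at once.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:four}(b)]
Take $W$ and $w$ from Lemma~\ref{lem:negative}, and set
$$\theta=\max\{4\sqrt\delta,(w/32)^{1/4}\},\qquad\eta=\frac w{32\theta^4}\le1 .$$
Then $cn^{-1/4}\le\theta\le1/6$. By Lemma~\ref{lem:decoy}, every balanced $\sigma$ gives $\lambda_2^2-\lambda_3^2\ge\delta$.

Let $\sigma^0,\sigma^1,\tau,\tau'$ be uniform sign vectors, $\zeta$ a uniform sign and $\beta$ a Bernoulli variable of mean $\eta$, all independent of each other and of $W$. Define
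$$Z_e=\beta\theta\sigma^1_e-\beta\theta\tau_e+\tfrac12\zeta\tau'_eW_e .$$
Given all these variables, draw the $\xi_e$ independently with means $\theta\sigma_e^0+Z_e\in[-1,1]$. Then $\E[\chi_H\mid\sigma^0]=\E Z^H$.

Let $1\le|H|\le4$, and expand $Z^H$ by assigning each edge to one of the three summands. A term has mean zero unless the edges assigned to each summand form a graph with all degrees even. A nonempty such graph has at least three edges. So a single summand must receive all of $H$, and $H$ must be a triangle or a 4-cycle. For a triangle the total is $\eta\theta^3-\eta\theta^3+0=0$. For a 4-cycle it is $2\eta\theta^4-w/16=0$. Thus~\eqref{eq:criterion} holds with $s=4$.

When $\Omega$ is good and $\beta=1$, the law of the data is symmetric in $\sigma^0$ and $\sigma^1$. Lemma~\ref{lem:decoy}, applied conditionally on this event, shows that for some balanced $\sigma^0$ the expected loss is at least $(\frac12-o(1))\eta$. Finally, $\eta\ge c\min\{1,1/(\delta^2\sqrt\mu)\}$ and $\sqrt\mu=np^{3/2}$.
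\end{IEEEproof}

\subsection{Higher Degrees of Independence}
For larger $k$ the decoys create correlations on many subgraphs other than cycles. Theorem~\ref{thm:cumulants} cancels all of them at once.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}(b)]
Fix $h\ge1$, and set
$$\rho=(\log n)^{-(k+1)/2},\qquad\theta^2=\frac{\rho^2\min\{1,\gamma_*^2\}}{\log n}.$$
Then $\theta n\to\infty$ and $\gamma=o(\theta)$, so balanced vectors give the required gap. Let $\sigma^0,\dots,\sigma^h,\tau^1,\dots,\tau^h$ be independent uniform sign vectors, and put $Z_e=\theta\sum_{l=1}^h(\sigma^l_e-\tau^l_e)$ for $e\in\Omega$. These variables are centered and uncorrelated. For $3\le j\le k+1$, let $\kappa_j(e_1,\dots,e_j)$ be their joint cumulant if the edges are distinct, and zero otherwise.

\emph{Step 1: the support of $\kappa_j$.} The entries of $\kappa_j$ are at most $Ch\theta^j$ in absolute value. They vanish for odd $j$, because $Z$ and $-Z$ have the same law. They also vanish unless $e_1,\dots,e_j$ form a 2-connected graph. Indeed, otherwise these edges split into two nonempty sets that share no vertex except possibly one, $v$. Writing $\sigma_i\sigma_{i'}=(\sigma_i\sigma_v)(\sigma_{i'}\sigma_v)$ shows that the two sets of variables are independent, so their joint cumulant is zero.

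\emph{Step 2: the flattenings.} Let $j\le k$ be even and fix a flattening of $\kappa_j$. A nonzero entry has row edges $H_1$ and column edges $H_2$ whose union is 2-connected. The union has at most $j$ vertices, of which at least two belong to both parts. Hence $u_1+u_2\le j-2$, where $u_i$ counts the vertices that belong only to $H_i$. Split the flattening into boundedly many matrices according to $(u_1,u_2)$.

In a 2-connected graph, every vertex outside a set $S$ with $|S|\ge2$ lies on a path with distinct ends in $S$ and interior outside $S$, by Menger's theorem. So, given $H_1$, the other $u_2$ vertices can be added along successive paths between vertices already present. By goodness and $\varphi(u)\varphi(u')\le\varphi(u+u')$, there are at most $C\varphi(u_2)$ choices for these vertices, and then boundedly many for $H_2$.

Each row therefore has at most $C\varphi(u_2)$ nonzero entries, and each column at most $C\varphi(u_1)$. The Schur test gives
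$$\fl{\rho^{-j}\kappa_j}^2\le Ch^2(\theta/\rho)^{2j}\max\Big\{\frac{d^j}{nd},\ \log^{j-2}n\Big\}\le\frac{Ch^2}{\log^2n},$$
where we used $(\gamma_*^2d)^j=(nd)^{j/k}\le nd$.

\emph{Step 3: cancellation.} Apply Theorem~\ref{thm:cumulants} with $s=k+1$ and $T_j=-\rho^{-j}\kappa_j$, taking $W$ independent of the sign vectors. Cumulants of independent vectors add. So every joint cumulant of at most $k+1$ distinct coordinates of $Z+\rho W$ vanishes, and
\begin{equation}\label{eq:cancel}
\E(Z+\rho W)^H=0\qquad(1\le|H|\le k+1).
\end{equation}

Let $W'_e$ be $\rho W_e$ clipped to $[-\frac12,\frac12]$. Draw the $\xi_e$ conditionally independently with means $\theta\sigma^0_e+Z_e+W'_e$, which lie in $[-1,1]$ for large $n$. The law of $\xi$ is symmetric in $\sigma^0,\dots,\sigma^h$.

A Gaussian polynomial of degree at most $k$ and unit second moment satisfies $\Pr[|W_e|>t]\le C\exp(-ct^{2/k})$~\cite[Thm.~6.7]{Janson}. Hence clipping occurs with probability $n^{-\omega(1)}$, and all fixed moments of $W_e$ are bounded. Let $\nu$ be the law of $\xi$ given $\sigma^0$. By~\eqref{eq:cancel} and Cauchy--Schwarz, $|\E_\nu\chi_H|\le n^{-\omega(1)}$ uniformly over $1\le|H|\le k+1$.

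\emph{Step 4: exact independence.} We remove the remaining bias as in~\cite{AGM}. Let $\nu_0$ be the product law with means $\theta\sigma_e^0$, under which the $\chi_H$ are orthogonal. Define
$$f=\sum_{1\le|H|\le k+1}\frac{\E_\nu\chi_H}{(1-\theta^2)^{|H|}}\,\chi_H,\qquad\nu'=\frac{\nu+(\|f\|_\infty-f)\,\nu_0}{1+\|f\|_\infty}.$$
Then $\nu'$ is a probability law that satisfies~\eqref{eq:criterion} with $s=k+1$. The sum has polynomially many terms, so $\|f\|_\infty=o(1)$ and $\nu'\ge(1-o(1))\nu$.

By Lemma~\ref{lem:decoy}, for some balanced $\sigma^0$ the expected loss under $\nu'$ is at least $h/(h+1)-o(1)$. Since $h$ was arbitrary, the theorem follows.
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}

Under limited independence, ordinary regularized Laplacian eigenmaps does polynomially better on sparse samples than the trace method predicts. No other procedure, including matrix completion before embedding, improves its worst-case threshold by more than logarithmic factors. Three qualifications remain.

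\subsection{Smaller Regularization}
We have treated $r=p$. When $r\ll p$ and the kernel is small on most pairs, the errors may concentrate on a sparse subgraph of $\Omega$. Theorem~\ref{thm:cycles} does not take advantage of that sparsity, and we do not know the minimax rate in this range.

\subsection{Other Error Models}
The lower bounds use the freedom of the error law to depend on $\Omega$. If a full matrix $K$ is generated independently of $\Omega$, the problem is easier. In that case \eqref{eq:bvh} applies to $Y-pK$ and the trace method to $K-\calK$, which gives $\E\|Y-p\calK\|\le C(\sqrt d+pn^{1/2+1/k})$. The upper bounds use very little about the errors: only that they are centered and uncorrelated given $\Omega$, and that $\E\cyc(A)\le0$.

\subsection{Logarithmic Factors}
Theorem~\ref{thm:four} is sharp up to constants when $n^2p^3\ge\log^2n$. The logarithms in Theorem~\ref{thm:all}(b) come from clipping the Gaussian polynomials and from the path counts. A bounded version of Theorem~\ref{thm:cumulants}, along the lines of Lemma~\ref{lem:negative}, would remove the first of these losses.

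\appendices

\section{Signed Cycles in the Sampling Graph}\label{app:cycles}

We prove Theorem~\ref{thm:cycles} by expanding $\cyc(P+R)$. Let $G$ be the symmetric matrix obtained by giving the edges of $\Omega$ independent uniform signs. It satisfies~\eqref{eq:bvh}. Symmetrization and the contraction principle~\cite[Lem.~6.3, Thm.~4.12]{LT} give, for any fixed bounded set $\mathcal M$ of arrays indexed by pairs and any $q\ge1$,
\begin{equation}\label{eq:contract}
\E\sup_{M\in\mathcal M}\Big|\sum_e(\Omega_e-p)|M_e|\Big|^q\le4^q\,\E\sup_{M\in\mathcal M}\Big|\sum_eG_eM_e\Big|^q .
\end{equation}

Extend $\cyc$ to a multilinear form in $k$ matrices. Color the vertices independently and uniformly with $1,\dots,k$, and let $I_j$ be the coordinate projection onto color $j$. Then
\begin{equation}\label{eq:color}
\cyc(X_1,\dots,X_k)=k^k\,\E_{\rm col}\tr(I_1X_1I_2X_2\cdots I_kX_k).
\end{equation}
By H\"older's inequality for Schatten norms,
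\begin{equation}\label{eq:holder}
|\cyc(X_1,\dots,X_k)|\le k^k\prod_j\|X_j\|_{q_j}\qquad\text{whenever }\sum_j1/q_j=1 .
\end{equation}

\begin{lemma}\label{lem:frob}
There are a constant $C_0\ge1$ and an event $\mathcal E$ of probability at least $1-n^{-k}$ on which all degrees of $\Omega$ are at most $C_0d$, and $\|P\|_F\le2d$ for all $A\in\mathcal A(\Omega)$ and all $\Lambda\ge2C_0$.
\end{lemma}
\begin{IEEEproof}
The degree bound is Chernoff's. Apply~\eqref{eq:contract} with $q=\log n$ to the symmetric matrices with $\|M\|_1\le1$. The supremum on the right is at most $\|G\|$. By~\eqref{eq:bvh} and Markov's inequality, with probability at least $1-n^{-k-1}$ all symmetric $M$ satisfy
$$\sum_{i,j}\Omega_{ij}|M_{ij}|\le p\sum_{i,j}|M_{ij}|+C_0\sqrt d\,\|M\|_1\le d\|M\|_F+C_0\sqrt d\,\|M\|_1 .$$
Take $M=P$. The left side is at least $\langle A,P\rangle=\|P\|_F^2$, and $\|P\|_1\le\|P\|_F^2/(\Lambda\sqrt d)$. Hence $\|P\|_F^2\le d\|P\|_F+\frac12\|P\|_F^2$.
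\end{IEEEproof}

\begin{lemma}\label{lem:outlier}
If $\Lambda$ is a large enough constant, then on $\mathcal E$ we have $\cyc(P)\ge\frac12\|P\|_k^k$ for all $A\in\mathcal A(\Omega)$.
\end{lemma}
\begin{IEEEproof}
Let $\Pi_P$ project onto the range of $P$. Since $\Pi_P\preceq A^2/(\Lambda^2d)$, its diagonal entries are at most $\epsilon=C_0/\Lambda^2$.

Suppose $X=\Pi_PX\Pi_P$ has nonzero singular values $s_t$ with singular vectors $u_t,v_t$. Then $|X_{ii}|\le\sum_tw_{it}s_t$, where $w_{it}=(u_t(i)^2+v_t(i)^2)/2$ satisfies $\sum_tw_{it}\le\epsilon$ and $\sum_iw_{it}=1$. H\"older's inequality gives
\begin{equation}\label{eq:diag}
\Big(\sum_i|X_{ii}|^q\Big)^{1/q}\le\epsilon^{1-1/q}\|X\|_q .
\end{equation}

The difference $\tr P^k-\cyc(P)$ is a sum over tuples with a repeated index. Group the tuples by their first repetition: $i_1,\dots,i_{b-1}$ are distinct and $i_b=i_a$, where $a<b$. Impose the distinctness by inserting $I_1,\dots,I_{b-1}$ as in~\eqref{eq:color}. The group then equals
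$$k^{b-1}\,\E_{\rm col}\sum_i(I_a)_{ii}X_{ii}X'_{ii}.$$
Here $X$ and $X'$ are products of $l=b-a$ and $k-l$ copies of $P$, with coordinate projections between some of the factors. Both products begin and end with $P$.

Applying~\eqref{eq:diag} with the conjugate exponents $k/l$ and $k/(k-l)$ gives $\sum_i|X_{ii}X'_{ii}|\le\epsilon\|P\|_k^k$. Thus $|\tr P^k-\cyc(P)|\le k^{k+1}\epsilon\|P\|_k^k$. As $k$ is even, $\tr P^k=\|P\|_k^k$, so it suffices to take $\Lambda^2\ge2k^{k+1}C_0$.
\end{IEEEproof}

Fix such a $\Lambda\ge2C_0$. The next lemma is the source of the gain over the trace method, since \eqref{eq:holder} alone would give only $Cnd^{k/2}$.

\begin{lemma}\label{lem:bulk}
$\E\big[\mathbf 1_{\mathcal E}\sup_{A\in\mathcal A(\Omega)}|\cyc(R)|\big]\le C\sqrt{nd}\,d^{k/2}$.
\end{lemma}
\begin{IEEEproof}
Fix a coloring. Let $\Omega_j$ and $G_j$ be the blocks of $\Omega$ and $G$ with rows of color $j$ and columns of color $j+1$, modulo $k$. These $k$ blocks involve disjoint sets of pairs, so they are independent.

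Let $\mathcal R_j$ be the set of matrices $A_j-P_j$ of the same shape as $\Omega_j$ such that $|A_j|\le\Omega_j$ entrywise, $\|P_j\|_F\le2d$ and $\|A_j-P_j\|\le\Lambda\sqrt d$. This set depends only on $\Omega_j$. On $\mathcal E$ it contains the corresponding block of $R$, for every $A$. Define
$$s_j=\E\sup_{R_1\in\mathcal R_1,\dots,R_j\in\mathcal R_j}\big|\tr(R_1\cdots R_jG_{j+1}\cdots G_k)\big|\qquad(0\le j\le k).$$
By~\eqref{eq:color}, it suffices to bound $s_k$ uniformly over colorings. We do so by replacing the chosen blocks with randomly signed ones, one at a time.

Let $j\ge1$, and condition on all blocks except the $j$th. The trace in $s_j$ equals $\langle R_j,M\rangle$, where
$$M^\top=G_{j+1}\cdots G_kR_1\cdots R_{j-1}$$
ranges over a set that does not depend on $\Omega_j$. For every $R_j\in\mathcal R_j$,
$$|\langle R_j,M\rangle|\le\sum_e\Omega_e|M_e|+2d\|M\|_F\le\sum_e(\Omega_e-p)|M_e|+3d\|M\|_F ,$$
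with sums over the $j$th block. Also $\|M\|_F\le\sqrt n\,(\Lambda\sqrt d)^{j-1}\|G\|^{k-j}$. So~\eqref{eq:contract} with $q=1$ and~\eqref{eq:bvh} give
$$s_j\le4s_{j-1}+Cd\sqrt n\,d^{(k-1)/2}.$$
Finally, $\tr(G_1\cdots G_k)$ is a sum of at most $n^k$ orthogonal terms of second moment $p^k$, so $s_0\le d^{k/2}$. Iterating the recursion $k$ times proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cycles}]
Work on $\mathcal E$ and expand $\cyc(P+R)$. By~\eqref{eq:holder}, a term with $j$ factors $P$, where $1\le j\le k-1$, is at most $Cd^{(k-j)/2}\|P\|_j^j$ in absolute value. Each nonzero eigenvalue $\lambda$ of $P$ has $|\lambda|\ge\sqrt d$, and so
$$C\sum_{j=1}^{k-1}d^{(k-j)/2}|\lambda|^j\le\tfrac14\lambda^k+C'd^{k/2-1}\lambda^2$$
for a suitable constant $C'$. By Lemma~\ref{lem:frob}, the mixed terms total at most $\frac14\|P\|_k^k+Cd^{k/2+1}$ in absolute value. With Lemma~\ref{lem:outlier}, this gives
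$$\cyc(A)\ge\tfrac14\|P\|_k^k-Cd^{k/2+1}-|\cyc(R)| .$$

On $\mathcal E$, set $\Xi=4Cd^{k/2+1}+4\sup_A|\cyc(R)|$. Off $\mathcal E$, set $\Xi=5n^k$, which suffices because $\|P\|_k^k$ and $|\cyc(A)|$ are at most $n^k$. The bound on $\E\,\Xi$ follows from Lemma~\ref{lem:bulk}, $d\le\sqrt{nd}$ and $\Pr[\mathcal E^c]\le n^{-k}$. The last assertion of the theorem is Lemma~\ref{lem:frob}.
\end{IEEEproof}

\section{Noise with Prescribed Cumulants}\label{app:cumulants}

We perturb a Gaussian vector by a polynomial map, as in the Cornish--Fisher expansion~\cite{CF}, and solve for the coefficients by a fixed point argument. To make the estimates independent of dimension, we read a tensor contraction as a product of operators, following Mingo and Speicher~\cite{MS}.

\begin{lemma}\label{lem:network}
Consider a connected loopless multigraph with $t\ge2$ nodes. At each node place a tensor with one free index and one index for each incident edge. Let $U$ be the order-$t$ tensor obtained by contracting along all edges. Then $\fl U$ is at most the product of the norms $\fl{\cdot}$ of the $t$ tensors.
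\end{lemma}
\begin{IEEEproof}
A flattening divides the nodes into nonempty sets of inputs and outputs. List the inputs by decreasing distance from the set of outputs, and then the outputs by increasing distance from the set of inputs. Every input has a later neighbor, and every output has an earlier one.

Direct all edges forward. Regard the free index as incoming at an input and as outgoing at an output. Each node now has both an incoming and an outgoing index. The flattening of $U$ is the composition, in the listed order, of the resulting flattenings of the node tensors, each tensored with an identity. Its norm is at most the product of their norms.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cumulants}]
Put $T_2=0$, and let $g$ be a standard Gaussian vector in $\R^N$. For symmetric tensors $\alpha_j$ of orders $j=2,\dots,s$, define
$$W_e=g_e+\sum_{j=2}^s\ \sum_{f_1,\dots,f_{j-1}}\alpha_j(e,f_1,\dots,f_{j-1})\,{:}g_{f_1}\cdots g_{f_{j-1}}{:}\,,$$
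where the colons denote Wick products. This vector is centered.

The diagram formula~\cite[Ch.~7]{PT} states that a joint cumulant of Wick products is a sum over pairings of their factors. The pairings allowed are those that pair no two factors of the same product and that connect all the products. Each contributes the product of the covariances of its pairs. So, for $2\le t\le s$, the $t$th cumulant tensor of $W$ is a sum of at most $C_s$ contractions of the kind in Lemma~\ref{lem:network}, where $C_s\ge1$ depends only on $s$. Each node carries either the identity matrix $I$ or some $\alpha_j$.

A node carrying $I$ has exactly one incident edge. Hence the only diagram without an $\alpha$ has $t=2$ and value $I$. A diagram with exactly one $\alpha$ is a star centered at $\alpha_t$, and there are $t\,(t-1)!$ of these. The $t$th cumulant tensor is therefore
$$I\,\mathbf 1\{t=2\}+t!\,\alpha_t+U_t(\alpha),$$
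where $U_t(\alpha)$ collects the diagrams with at least two $\alpha$'s. It is a symmetric tensor and is continuous in $\alpha$.

Let $\varepsilon_s=1/C_s$. If $\fl{\alpha_j}\le\varepsilon_s$ for all $j$, then Lemma~\ref{lem:network} and $\fl I=1$ give $\fl{U_t(\alpha)}\le C_s\varepsilon_s^2=\varepsilon_s$. The continuous map
$$(\alpha_t)_{t=2}^s\longmapsto\Big(\frac{T_t-U_t(\alpha)}{t!}\Big)_{t=2}^s$$
thus sends the compact convex set $\{\max_j\fl{\alpha_j}\le\varepsilon_s\}$ into itself. By Brouwer's theorem it has a fixed point, and at that point $W$ has the required cumulants.
\end{IEEEproof}

\end{document}
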